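\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ta}{\tilde\alpha}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Self-Dithering: Sharp Exponents for Demixing \\ Sparse Signals from Nonlinear Hadamard Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse vector $w$ cannot in general be recovered from the signs of its inner products with $\pm1$ vectors, however many are taken. We show that recovery becomes possible when a second \emph{unknown} signal is superimposed on it. Let $x=w+\Psi z$, where $w,z\in\R^n$ are $s$-sparse and $\Psi$ is an incoherent basis such as the DCT. The signal is multiplied by a random sign mask, and $m$ of its Walsh--Hadamard coefficients are observed, with noise, through an unknown odd monotone link function. No dither is added.

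The energy ratio $\rho=\|w\|_2^2/\|z\|_2^2$ of the components determines the exponent of the recovery rate. Over a polynomial range of $s$ and $m$, the minimax squared error is
\[
(s/m)^{\min\{1,\,1/\rho\}+o(1)}.
\]
Thus the exponent familiar from Gaussian measurements holds exactly when the spread-out component is at least as strong as the spikes. The rate is attained in nearly linear time, without knowledge of $\rho$, by an algorithm that uses one component as a dither for the other. For $\rho>1$, the lower bound holds even for noiseless one-bit observations with $z$ known. Finally, we prove that dividing the measurements between two independent masks restores the exponent $1$ for every $\rho$.
\end{abstract}

\section{Introduction}

\subsection{Setup}

Soltani and Hegde~\cite{SH} considered the recovery of two $s$-sparse vectors $w,z\in\R^n$ from observations
\begin{equation}\label{eq:SH}
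y_i=g(\ip{a_i}{x})+e_i,\qquad x=\Phi w+\Psi z,\qquad i=1,\dots,m,
\end{equation}
where $\Phi$ and $\Psi$ are incoherent orthonormal bases. They gave two algorithms. \textsc{OneShot} tolerates an unknown link $g$, and its guarantee is for Gaussian $a_i$. \textsc{DHT} tolerates structured $a_i$, and its guarantee is for a known link whose derivative stays away from zero.

Their last experiment is covered by neither guarantee. An image consists of stars, which are sparse in $\Phi=I$, and a galaxy, which is sparse in the DCT basis. It is multiplied by a random $\pm1$ mask, its Fourier transform is subsampled, and the result passes through a saturating link. We study the real counterpart of this system, with the Walsh--Hadamard transform in place of the Fourier transform, and we allow the link to be unknown.

In this system the stars alone cannot be recovered. Every $a_i$ has entries $\pm1$, so for $g=\sign$ the signals
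\begin{equation}\label{eq:bad}
(1,\tfrac12,0,\dots,0)\qquad\text{and}\qquad(1,-\tfrac12,0,\dots,0)
\end{equation}
give identical observations~\cite{ALPV}. In demixing, each component is usually treated as an obstacle to estimating the other. Here we ask whether it can help:
\begin{quote}
\emph{Do the stars become recoverable when an unknown galaxy is superimposed on them? If so, how does the number of measurements depend on the brightness of the galaxy?}
\end{quote}

\subsection{Our Contributions}

Let $\rho$ be an upper bound on $\|w\|_2^2/\|z\|_2^2$, and let $\kappa$ be the target error, measured up to a common scaling of the two components. Table~\ref{tab} summarizes our answers.

\begin{enumerate}
\item \textbf{One mask: an algorithm.} We introduce \textsc{Self-Dithered Thresholding} (\textsc{SDT}). It recovers both components from about $s\kappa^{-2\max\{1,\rho\}}$ observations, using polylogarithmically many fast transforms (Theorem~\ref{thm:one}). It needs neither the link nor $\rho$. The link may be discontinuous, and the noise may be heavy-tailed.

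\item \textbf{One mask: a matching lower bound.} No estimator has a better exponent (Theorem~\ref{thm:lower}). Hence the problem has a transition at $\|w\|_2=\|z\|_2$. For example, if the stars have twice the norm of the galaxy, then the sample complexity is about $s\kappa^{-8}$.

\item \textbf{Two masks.} If each measurement uses one of two independent masks, then about $s\kappa^{-2}$ observations suffice for every fixed $\rho$ (Theorem~\ref{thm:two}).
\end{enumerate}

The upper bounds require $s\gamma$ to be below a fixed power of $\kappa$, up to logarithms, where $\gamma$ is the mutual coherence of the bases. The \textsc{OneShot} guarantee has a condition of the same kind, with the first power of $\kappa$. Our powers are larger and have not been optimized.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{\emph{Demixing with $\Phi=I$ and $\Psi$ the DCT basis. Factors $\mathrm{polylog}(n)$ and $\kappa^{-o(1)}$ are omitted.}}\label{tab}
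\begin{tabular}{|c|c|c|c|c|}
\hline
Method & Measurements & Link & Samples & Time\\ \hline
\textsc{OneShot}~\cite{SH} & Gaussian & unknown & $s\kappa^{-2}$ & $mn$\\ \hline
\textsc{DHT}~\cite{SH} & isotropic rows & known, $g'\asymp1$, no noise & $s$ & $mn$\\ \hline
any, with $z=0$ & $\pm1$ entries & $\sign$ & impossible & --\\ \hline
\textsc{SDT} & Hadamard, one mask & unknown & $s\kappa^{-2\max\{1,\rho\}}$ (optimal) & $n$\\ \hline
\textsc{SDT} & Hadamard, two masks & unknown & $s\kappa^{-2}$ & $n$\\ \hline
\end{tabular}
\end{table}

\subsection{Techniques}

We first show that, for a typical \emph{fixed} mask and a random row $a$, the vector $\Psi^Ta$ behaves like a Gaussian vector independent of $a$. The comparison holds simultaneously for all tests built from a few sparse half-spaces. This uniformity lets us reuse one mask in every iteration.

It follows that the linear proxy $\frac1m\sum_i y_ia_i$ used by \textsc{OneShot} finds the direction of $z$. It does not find the spikes correctly. For $g=\sign$, $w=(1,0,\dots,0)$ and $\|z\|_2=1$, its limiting coefficients along $w$ and $\Psi z$ are $\int_{-1}^1\varphi\approx0.68$ and $2\varphi(1)\approx0.48$, where $\varphi$ is the standard normal density. The true coefficients are equal.

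We therefore use the proxy only to obtain a pilot estimate $q$ of $z$. The variable $G=\ip{a}{\Psi q}$ is then a known, nearly Gaussian dither. Weighting an observation by $1/\varphi(G)$ on a short window makes this dither uniform on the window. We center the window so that it cancels the current prediction of the rest of the signal. The mean of the weighted observation then depends only on the prediction error, and has the same sign as that error, for every admissible link. This gives a contracting iteration.

The exponent $1/\rho$ arises as follows. If $w$ is supported on a subgroup, its measurements take only $s$ different values, with variance $\rho$. Each value is observed about $m/s$ times, so the dither reaches a height of about $\sqrt{2\log(m/s)}$. A fraction of about $(s/m)^{1/\rho}$ of the values lies above this height and stays saturated.

\subsection{Organization}

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:pre} fixes the model. The algorithm and theorems are in Section~\ref{sec:alg}, and the proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:con} lists what remains open.

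\section{Applications and Related Work}\label{sec:rel}

A random sign mask followed by a subsampled orthogonal transform is a standard model for fast acquisition and dimension reduction~\cite{KW}. A saturating detector or a comparator at its output gives the model studied here. Point sources on a smooth background are a typical input.

For Gaussian measurements, an unknown link can be treated as a rescaling plus noise~\cite{PV,PVY}. This principle underlies \textsc{OneShot}. It also underlies the recent demixing bound of Takbiri~\cite{Tak}, which gives squared error of order $s\log n\log m/m$ for an unknown monotone link and again assumes Gaussian rows.

For non-Gaussian measurements, the same estimators are biased. With independent subgaussian entries and $g=\sign$, Ai, Lapanowski, Plan and Vershynin~\cite{ALPV} bound the squared error up to an additive term $(\|x\|_\infty/\|x\|_2)^{1/2}$. Related bias terms appear in~\cite{GW,GK}. For our signals such terms can be of constant order.

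The established remedy is to add a designed random dither before quantization. This works for subgaussian and partial circulant matrices~\cite{DM1,DM2} and, with a uniform quantizer, for general restricted isometries~\cite{XJ}. Without dither, Dirksen, Jung and Rauhut~\cite{DJR} treat the sign link for partial Gaussian circulant matrices, whose rows are still Gaussian. We know of no earlier consistency result for undithered Hadamard measurements of spiky signals under an unknown link.

Several of our tools come from elsewhere. Dividing by the density of an independent regressor is Lewbel's special regressor method in econometrics~\cite{Lew}. Khan and Tamer~\cite{KT} showed that the rates of such estimators depend on relative tail thickness. In that work the dimension is fixed and the special regressor is supplied. Here it must be learned, and the lower bound applies even when the link and the dither are fully known. Splitting a linear form in random signs into a sparse head and a nearly Gaussian tail is familiar from the study of threshold functions~\cite{Ser}. Uniform Gaussian approximations for Hadamard transforms, with several Gaussian masks and Lipschitz tests, appear in~\cite{CN}. Thresholding at an enlarged sparsity level follows~\cite{JTK,SL}. Our two-mask argument derives an uncertainty principle from the Rudelson--Vershynin inequality, as in~\cite{LV}.

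\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\circ$ for the entrywise product. The operator $\mathcal P_r$ keeps the $r$ entries of largest magnitude, and $\clip_R(u)=\max\{-R,\min\{u,R\}\}$. Positive constants $C,c$ may change from line to line. They depend only on the parameters $\rho$ and $b$ below.

\paragraph{Signal model.} Let $n\ge4$ be a power of two. Let $\Psi$ be an orthogonal $n\times n$ matrix, and put $\Gamma=[I\ \Psi]$ and $\gamma=\max_{i,j}|\Psi_{ij}|$. Always $\gamma\ge n^{-1/2}$, and $\gamma\le\sqrt{2/n}$ for the DCT. For $p$-sparse $h,h'\in\R^{2n}$,
\begin{equation}\label{eq:inc}
|\ip{\Gamma h}{\Gamma h'}-\ip{h}{h'}|\le\gamma\|h\|_1\|h'\|_1\le p\gamma\|h\|\|h'\|.
\end{equation}
The scale of the signal can be absorbed into the link. We therefore take $x=\Gamma t$, where $t$ belongs to
\[
\mathcal T(s,\rho)=\{[w;z]:\ \|w\|_0\le s,\ \|z\|_0\le s,\ \|z\|=1,\ \|w\|^2\le\rho\},\qquad\rho>0.
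\]
The squared error of a nonzero estimate is
\[
\err(\hat t,t)=\big\|\hat t/\|\hat t\|-t/\|t\|\big\|^2\le4.
\]
Both components share one normalization, so their relative amplitude must be recovered too.

\paragraph{Measurement model.} Let $H_{ij}=(-1)^{i\cdot j}$ be the $n\times n$ Walsh--Hadamard matrix, indexed by $\mathbb F_2^{\log_2n}$. A \emph{mask} is a diagonal matrix of independent uniform signs. We draw $J\in\{1,2\}$ independent masks $D_1,\dots,D_J$, which are known to the estimator. Given the masks, the pairs $(a_i,y_i)$ are independent copies of a pair $(a,y)$. Here $a$ is uniform on the $Jn$ rows of $HD_1,\dots,HD_J$. As in~\cite{PV}, the link specifies the conditional mean of $y$.

\begin{ass}\label{ass}
We have $|y|\le1$, and the mean of $y$ given $a$ and the masks is $g(\ip{a}{x})$. The function $g:\R\to[-1,1]$ is odd and nondecreasing, and $g(b)\ge1/b$ for a known $b\ge2$.
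\end{ass}

This covers~\eqref{eq:SH} with any nonzero odd nondecreasing link $g_0$ and any i.i.d.\ symmetric noise independent of the measurements. Indeed, after replacing $y$ by $\tanh y$, the link becomes $g(u)=\E\tanh(g_0(u)+e)$, which satisfies the assumption for some $b$. In particular, the links $\sign u$, $2u+\sin u$ and $\tanh(u/2)$ used in~\cite{SH} are allowed.

\section{Algorithms and Theoretical Results}\label{sec:alg}

\textsc{SDT} has two parameters, a level $T$ and an iteration count $N$. Set
\[
B=2b+1,\qquad r=\lceil800b^2T^2s\rceil,
\]
\[
\omega(G,u)=\frac{\one\{|u|\le T,\ |G+u|\le B\}}{\varphi(G)},\qquad S(u)=u-\clip_{T-1}(u).
\]
The weight $\omega$ implements the moving window. The soft threshold $S$ pulls back predictions that are too large for the dither to cancel. Let $\mathcal B_T$ be the projection onto the centered Euclidean ball of radius $T$.

\begin{algorithm}[h]
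\caption{\textsc{Self-Dithered Thresholding (SDT)}}
\begin{algorithmic}
\STATE \textbf{Inputs:} the samples $(a_i,y_i)$, the basis $\Psi$, and $s,b,T,N$. Write $\alpha_i=\Gamma^Ta_i$.
\STATE Form disjoint batches $\mathcal I_0,\dots,\mathcal I_{JN}$ of size $m'=\lfloor m/(JN+1)\rfloor$.
\STATE $q\leftarrow\mathcal P_s\big(\frac1{m'}\sum_{i\in\mathcal I_0}y_i\Psi^Ta_i\big)$, normalized to unit length (a coordinate vector if it is zero).
\STATE $\bar q\leftarrow[0;q]$,\quad $\Pi\leftarrow I-\bar q\bar q^T$,\quad $v^0\leftarrow0$.
\FOR{$l=0,\dots,JN-1$}
\STATE $\beta\leftarrow1$ if $l<N$, and $\beta\leftarrow0$ otherwise.
\STATE $\xi_i\leftarrow\frac14\big[y_i\,\omega(\ip{\alpha_i}{\bar q},\ip{\alpha_i}{v^l})-\beta S(\ip{\alpha_i}{v^l})\big]$ for $i\in\mathcal I_{l+1}$.
\STATE $v^{l+1}\leftarrow\mathcal B_T\,\Pi\,\mathcal P_r\,\Pi\big(v^l+\frac1{m'}\sum_{i\in\mathcal I_{l+1}}\xi_i\alpha_i\big)$.
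\ENDFOR
\STATE \textbf{Return:} $\hat t=\bar q+v^{JN}$.
\end{algorithmic}
\end{algorithm}

The vectors $\alpha_i$ need not be formed, since an iteration uses only a constant number of multiplications by $H$, $\Psi$ and $\Psi^T$. For the DCT, the total running time is $O(m+Nn\log n)$.

\subsection{When one mask is used}

\begin{theorem}[Performance of \textsc{SDT}]\label{thm:one}
Let $J=1$, let $t\in\mathcal T(s,\rho)$, and let Assumption~\ref{ass} hold. Suppose that $k\ge C$ satisfies
\[
m\ge ks\log^2n,\qquad s\gamma\sqrt{\log n}\le k^{-9}.
\]
Run \textsc{SDT} with $T=\sqrt{2\log k}-B-1$ and $N=\lceil8bT\log k\rceil$. Then
\[
\E\,\err(\hat t,t)\le e^{C\sqrt{\log k}}\;k^{-\min\{1,\,1/\rho\}}.
\]
\end{theorem}

The parameters $T$ and $N$ do not involve $\rho$, so the algorithm adapts to the energy ratio. The next theorem shows that both branches of the exponent are necessary.

\begin{theorem}[Lower bounds]\label{thm:lower}
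Fix any $\Psi$ and any $s$-sparse unit vector $z$. Consider an arbitrary estimator, which may use $z$ and the link. The suprema below are over all $w$ with $t=[w;z]\in\mathcal T(s,\rho)$.
\begin{enumerate}
\item[(i)] Let $J\in\{1,2\}$, $y\in\{\pm1\}$ and $g=\frac12\clip_1$. If $m\ge s$, then $\sup_w\E\,\err(\hat t,t)\ge cs/m$.
\item[(ii)] Let $J=1$, $\rho>1$ and $y=\sign\ip{a}{x}$. If $m\ge Cs$ and $s\ge C\log^3(m/s)$, then
\[
\sup_w\E\,\err(\hat t,t)\ge\epsilon_*:=e^{-C\sqrt{\log(m/s)}}\,(s/m)^{1/\rho}.
\]
If also $m\le s^2$, then $\sup_w\Prob(\err(\hat t,t)\ge\epsilon_*)\ge1/2$.
\end{enumerate}
\end{theorem}

Taking $k=m/(s\log^2n)$ and combining the two theorems gives our main result.

\begin{corollary}[The minimax exponent]\label{cor}
Let $J=1$ and $\gamma=O(n^{-1/2})$. Fix $\rho>0$, $b\ge2$ and $c_1,c_2>0$ with $c_1+9c_2<1/2$. Let $s\asymp n^{c_1}$ and $m/s\asymp n^{c_2}$. Then, as $n\to\infty$,
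\[
\inf_{\hat t}\ \sup\ \E\,\err(\hat t,t)=(s/m)^{\min\{1,\,1/\rho\}+o(1)},
\]
where the supremum is over $t\in\mathcal T(s,\rho)$ and all observation laws satisfying Assumption~\ref{ass}. \textsc{SDT} attains this rate.
\end{corollary}

\subsection{When two masks are used}

With two masks, no direction in $\R^n$ is visible only through a very small set of rows. The saturated rows can therefore be ignored once the estimate is reasonably accurate. This is what the second phase of \textsc{SDT}, with $\beta=0$, does.

\begin{theorem}[A second mask removes the transition]\label{thm:two}
Let $J=2$, $n\ge C$ and $t\in\mathcal T(s,\rho)$, and let Assumption~\ref{ass} hold. Run \textsc{SDT} with $T=\sqrt{30\rho\log\log n}$ and $N=\lceil\log^2n\rceil$ on $m\ge2N+1$ samples. With probability at least $1-2/\log n$,
\[
\err(\hat t,t)\le(\log n)^C\Big(\frac sm+(s\gamma)^{1/3}\Big).
\]
\end{theorem}

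For example, take the DCT, $s\asymp n^{1/8}$, $m=s^2$ and $\rho>1$. With two masks the squared error is at most $n^{-1/8+o(1)}$ with probability tending to one. With one mask, every estimator has squared error at least $n^{-1/(8\rho)-o(1)}$ on some signal, with probability at least $1/2$.

\section{Proofs}\label{sec:proofs}

Besides elementary tail bounds and Assouad's lemma, we use three published results.

\begin{itemize}
\item \emph{Talagrand's inequality}~\cite{Led}. If $f$ is convex and $\Lambda$-Lipschitz on $[-1,1]^n$ and $\sigma$ is a uniform sign vector, then $\Prob(|f(\sigma)-\E f(\sigma)|>u)\le Ce^{-cu^2/\Lambda^2}$.

\item \emph{Bentkus's theorem}~\cite{Ben}. Let $X_j\in\R^d$ be independent and centered, and suppose that $\sum_jX_j$ has identity covariance. On every convex set, the law of $\sum_jX_j$ and the standard Gaussian law differ by at most $Cd^{1/4}\sum_j\E\|X_j\|^3$.

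\item \emph{The Rudelson--Vershynin inequality}~\cite{RV}. Let $x_1,\dots,x_n\in[-1,1]^n$, let $2\le p\le n$, and let $\sigma$ be a uniform sign vector. Then
\[
\E\max_{|\Omega|\le p}\Big\|\sum_j\sigma_j(x_j)_\Omega(x_j)_\Omega^T\Big\|\le C\sqrt p\,\log^2n\,\max_{|\Omega|\le p}\Big\|\sum_j(x_j)_\Omega(x_j)_\Omega^T\Big\|^{1/2}.
\]
\end{itemize}

We write $\E_0$ and $\Prob_0$ for averages over fresh samples, with the masks and all earlier batches fixed.

\subsection{A Gaussian surrogate}

Let $\zeta\sim\mathcal N(0,I_n)$ be independent of everything else, and let $\E_0$ and $\Prob_0$ average over $\zeta$ too. We compare
\[
\alpha=\Gamma^Ta=[a;\Psi^Ta]\qquad\text{with}\qquad\ta=[a;\zeta].
\]
Since $\E_0aa^T=I$, we have $\E_0\alpha\alpha^T=\Gamma^T\Gamma$ and $\E_0\ta\ta^T=I$.

\begin{lemma}\label{lem:sur}
Let $p\ge1$ be an integer and $\nu=C_*(p\gamma\sqrt{\log n})^{1/3}$, where $C_*\ge1$ is a large absolute constant. With probability at least $1-J/n$ over the masks, the following holds. For all $p$-sparse $h_1,\dots,h_5\in\R^{2n}$ and all intervals $I_1,\dots,I_5\subseteq\R$,
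\[
\big|\Prob_0(\ip{\alpha}{h_l}\in I_l\ \forall l)-\Prob_0(\ip{\ta}{h_l}\in I_l\ \forall l)\big|\le\nu.
\]
\end{lemma}

\begin{proof}
Both probabilities are averages over the $J$ masks, so it suffices to treat one mask $D=\mathrm{diag}(\sigma)$. Put $\delta=(p\gamma\sqrt{\log n})^{1/3}$. Then $\delta\ge n^{-1/6}\ge2/n$, and we may assume $\delta\le1$.

\emph{Step 1: reduction.} The indicator of an interval is a difference of two pointwise limits of indicators of half-lines $(\theta,\infty)$. At the cost of a factor $2^5$, we may take $I_l=(\theta_l,\infty)$. Write $h_l=[w_l;z_l]$, and from now on require only that $w_l$ and $z_l$ are each $p$-sparse.

If $z_l=0$, we can raise $\theta_l$ slightly, without changing the event, so that it avoids the finitely many values of $\ip{a}{w_l}$. The event is then a pointwise limit of events with $z_l\ne0$. After rescaling, we may thus assume $\|z_l\|=1$ for all $l$. The two probabilities become
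\[
Q(\pi,z)=\frac1n\sum_i\one\{\pi_{li}+(HD\Psi z_l)_i>0\ \forall l\},\qquad
\tilde Q(\pi,z)=\frac1n\sum_i\Prob_0(\pi_{li}+\ip{\zeta}{z_l}>0\ \forall l),
\]
where $\pi_l=HDw_l-\theta_l\one$. Each $\pi_l$ lies in
\[
\mathcal A=\{Hw'-\theta\one:\ \|w'\|_0\le p,\ \theta\in\R\},
\]
and this set does not depend on $D$.

\emph{Step 2: discretization.} Obtain $\bar\pi_l$ from $\pi_l\in\mathcal A$ by clipping its entries to $[-n,n]$ and rounding them down to multiples of $1/n$. For a fixed support of $w'$, the result is determined by the position of $(w',\theta)\in\R^{p+1}$ relative to at most $3n^3$ hyperplanes. Hence there are at most $n^{Cp}$ possible vectors $\bar\pi_l$. Let $\bar z_l$ be a nearest point to $z_l$ in a fixed $n^{-3/2}$-net of the $p$-sparse unit vectors. This net also has size at most $n^{Cp}$.

Fix a smooth $\phi:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put $x_l=\Psi\bar z_l$, $c_+=2$ and $c_-=-1$, and define
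\[
f_\pm(\sigma)=\frac1n\sum_i\prod_{l=1}^5\phi\Big(\frac{\bar\pi_{li}+(H(x_l\circ\sigma))_i}{\delta}+c_\pm\Big).
\]
Since $|(HD\Psi u)_i|\le\sqrt n\|u\|$ for all $u$, the clipping changes no indicator in $Q$. The two roundings together move each argument by at most $2/n\le\delta$. Therefore
\begin{equation}\label{eq:sand}
f_-(\sigma)\le Q(\pi,z)\le f_+(\sigma).
\end{equation}

\emph{Step 3: concentration.} We have $\|x_l\|=1$ and $\|x_l\|_\infty\le\gamma\sqrt p$. Since $\frac1n\|Hu\|^2=\|u\|^2$, the derivatives of $f_\pm$ in any direction $e\in\R^n$ satisfy
\[
|\partial_ef_\pm|\le C\delta^{-1}\sum_l\|x_l\circ e\|,\qquad|\partial_e^2f_\pm|\le C_0\delta^{-2}\sum_l\|x_l\circ e\|^2.
\]
Thus $f_\pm(\sigma)+C_0\delta^{-2}\sum_l\|x_l\circ\sigma\|^2$ is convex and $C\delta^{-2}\gamma\sqrt p$-Lipschitz on $[-1,1]^n$. The added term is constant on $\{\pm1\}^n$. Apply Talagrand's inequality and a union bound over the $n^{Cp}$ choices of $(\bar\pi,\bar z)$. With probability at least $1-1/n$, all of them satisfy
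\begin{equation}\label{eq:conc}
|f_\pm(\sigma)-\E f_\pm|\le C\delta^{-2}\gamma p\sqrt{\log n}=C\delta.
\end{equation}

\emph{Step 4: the mean.} Let the columns of $O$ be an orthonormal basis of the span of $x_1,\dots,x_5$. Every unit vector in this span is $\Psi$ times a $5p$-sparse unit vector, so each row $O_j$ has norm at most $\gamma\sqrt{5p}$. Hence $\sum_j\|O_j\|^3\le C\gamma\sqrt p\le C\delta$. For each $i$, apply Bentkus's theorem to $\sum_jH_{ij}\sigma_jO_j$. This gives
\[
\E f_+\le\tilde Q(\bar\pi+2\delta,\bar z)+C\delta,\qquad\E f_-\ge\tilde Q(\bar\pi-2\delta,\bar z)-C\delta.
\]
Finally, $\ip{\zeta}{z_l}$ has a bounded density, and the events $|\ip{\zeta}{z_l}|>n$ and $|\ip{\zeta}{z_l-\bar z_l}|>1/n$ each have probability at most $1/n$. So $|\tilde Q(\bar\pi\pm2\delta,\bar z)-\tilde Q(\pi,z)|\le C\delta$. Together with~\eqref{eq:sand} and~\eqref{eq:conc}, this proves the lemma.
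\end{proof}

From now on $p=2r$. In the analysis of \textsc{SDT} we assume
\begin{equation}\label{eq:standing}
\nu\le1,\qquad T\ge\max\{4,\,2\sqrt{1+\rho}\},
\end{equation}
which will hold in both applications. In particular, $2r\gamma\le\nu^3\le1$.

Let $\mathcal E_1$ be the event that the conclusion of Lemma~\ref{lem:sur} holds and that $\|\alpha\|_\infty\le C\sqrt{\log n}$ for all $Jn$ rows. By Hoeffding's inequality and a union bound, $\Prob(\mathcal E_1)\ge1-3/n$.

Call a bounded function $f:\R\to\R$ \emph{simple} if, for every $u>0$, each of the sets $\{f>u\}$ and $\{f<-u\}$ is a union of at most two intervals.

\begin{lemma}\label{lem:comp}
The following hold on $\mathcal E_1$.
\begin{enumerate}
\item[(a)] Let $F(\alpha)=\prod_{l=1}^4f_l(\ip{\alpha}{h_l})$, with $f_l$ simple and $h_l$ $2r$-sparse. Put $M_F=\prod_l\|f_l\|_\infty$. For every $2r$-sparse $h$ with $\|h\|\le1$,
\[
|\E_0F(\alpha)-\E_0F(\ta)|\le CM_F\nu,\qquad
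|\E_0F(\alpha)\ip{\alpha}{h}-\E_0F(\ta)\ip{\ta}{h}|\le CM_F\sqrt\nu.
\]
\item[(b)] Let $\xi$ be a function of a sample, and let $Z=\|\frac1{m'}\sum_i\xi_i\alpha_i-\E_0\xi\alpha\|_\infty$, where the sum is over a fresh batch. Then $\E_0Z^2\le C\log^2n\;\E_0\xi^2/m'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write each factor as $f=\int_0^{\|f\|_\infty}(\one\{f>u\}-\one\{f<-u\})\,du$ and apply Lemma~\ref{lem:sur}. This proves the first bound, even with five factors. For the second, take $\clip_R\ip{\alpha}{h}$ as the fifth factor. By~\eqref{eq:inc}, both $\ip{\alpha}{h}$ and $\ip{\ta}{h}$ have second moment at most $2$. The total error is therefore at most $CM_F(R\nu+1/R)$. Choose $R=\nu^{-1/2}$.

(b) Symmetrize and condition on the batch. Each of the $2n$ coordinates is then subgaussian, with variance proxy at most $C\log n\sum_i\xi_i^2/m'^2$. The expected maximum of their squares is at most $C\log n$ times this proxy.
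\end{proof}

\subsection{Analysis of \textsc{SDT}}

We will use the elementary inequality $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u'\|$.

\begin{lemma}[The pilot]\label{lem:pilot}
Let $\mathcal E_2=\{\|q-z\|\le1/T\}$. Then $\Prob(\mathcal E_1\setminus\mathcal E_2)\le CT^2(\nu+s\log^2n/m')$.
\end{lemma}

\begin{proof}
Put $W=\ip{a}{w}$ and $\zeta_0=\ip{\zeta}{z}$. Then $\E_0[g(W+\zeta_0)\zeta]=\mu z$, where
\[
\mu=\tfrac12\E_0\big[(g(W+|\zeta_0|)-g(W-|\zeta_0|))\,|\zeta_0|\big].
\]
The integrand is nonnegative. It is at least $2$ when $|W|\le\sqrt{2\rho}$ and $|\zeta_0|\ge b+\sqrt{2\rho}$. Since $\E_0W^2\le\rho$ and $\zeta_0$ is independent of $W$, we get $\mu\ge c$.

Let $\hat u=\frac1{m'}\sum_{i\in\mathcal I_0}y_i\Psi^Ta_i$, and let $Z$ be as in Lemma~\ref{lem:comp}(b) with $\xi=y$. On $\mathcal E_1$, Lemma~\ref{lem:comp}(a) gives
\[
\|\mathcal P_s\hat u-\mu z\|\le2\max_{|\Omega|\le2s}\|(\hat u-\mu z)_\Omega\|\le C\sqrt\nu+C\sqrt s\,Z.
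\]
Hence $\E_0\|q-z\|^2\le C(\nu+s\log^2n/m')$. Markov's inequality finishes the proof.
\end{proof}

On $\mathcal E_2$ we have $\lambda:=\ip{q}{z}\ge1-1/(2T^2)\ge1/2$ and $\|z-\lambda q\|\le1/T$. The target of the iteration is
\[
v^*=t/\lambda-\bar q=[w;\,z-\lambda q]/\lambda.
\]
It is $3s$-sparse and orthogonal to $\bar q$, and $\|v^*\|\le2\sqrt{1+\rho}\le T$. Put $d_l=\|v^l-v^*\|$. Since $\hat t-t/\lambda=v^{JN}-v^*$ and $\|t/\lambda\|\ge1$,
\begin{equation}\label{eq:err}
\err(\hat t,t)\le4d_{JN}^2.
\end{equation}
Thus the error of the pilot is part of the target, and the iteration corrects it.

For a given iteration $l$, define the surrogate variables
\[
G=\ip{\ta}{\bar q},\qquad U=\ip{\ta}{v^*},\qquad u=\ip{\ta}{v^l},\qquad\Delta=U-u.
\]
Then $\|\Delta\|_{L^2}=d_l$, where the norm is that of $L^2(\Prob_0)$. By oddness of $g$,
\[
K(\Delta):=\int_{-B}^Bg(\lambda(\eta+\Delta))\,d\eta=\int_{B-\Delta}^{B+\Delta}g(\lambda\eta)\,d\eta.
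\]
So $K$ is odd and nondecreasing. Since $g(\lambda\eta)\ge1/b$ for $\eta\ge B-1=2b$,
\begin{equation}\label{eq:K}
\tfrac2b\min\{|\Delta|,1\}\le|K(\Delta)|\le2|\Delta|.
\end{equation}
Finally, put $M=1/\varphi(T+B)$, which bounds $\omega$, and
\[
f=\tfrac14\big[\one\{|u|\le T\}K(\Delta)-\beta S(u)\big].
\]

\begin{lemma}[One iteration]\label{lem:step}
Let $Z_l$ be the variable of Lemma~\ref{lem:comp}(b) for the weights $\xi_i$ of iteration $l$. On $\mathcal E_1\cap\mathcal E_2$,
\[
d_{l+1}\le(1+\theta/4)\big(\|\Delta-f\|_{L^2}+\Xi_l\big),\qquad\text{where}\quad
\theta=\frac1{4bT},\quad\Xi_l=CM\sqrt\nu+\sqrt{2r}\,Z_l.
\]
\end{lemma}

\begin{proof}
Let $v'=\Pi(v^l+\frac1{m'}\sum_i\xi_i\alpha_i)$. The maps $\Pi$ and $\mathcal B_T$ are nonexpansive and fix $v^*$, so $d_{l+1}\le\|\mathcal P_rv'-v^*\|$.

Let $\Omega$ consist of the $r$ retained coordinates and the support of $v^*$. At most $3s$ entries of $v'_\Omega$ are discarded. Each is no larger in magnitude than any of the at least $r-3s$ retained entries outside the support of $v^*$. Therefore
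\[
\|\mathcal P_rv'-v^*\|\le\Big(1+\sqrt{\tfrac{3s}{r-3s}}\Big)\|(v'-v^*)_\Omega\|\le(1+\theta/4)\|(v'-v^*)_\Omega\|.
\]
Write the last norm as $\ip{v'-v^*}{h_0}$, with $h_0$ a unit vector supported on $\Omega$, and put $h=\Pi h_0$. Then $h$ is $2r$-sparse, $h\perp\bar q$, $\|h\|\le1$, and
\begin{equation}\label{eq:dual}
\|(v'-v^*)_\Omega\|\le\ip{v^l-v^*}{h}+\E_0\xi\ip{\alpha}{h}+\sqrt{2r}\,Z_l.
\end{equation}

In the expectation we may replace $y$ by $g(\ip{\alpha}{t})$. We then replace $\alpha$ by $\ta$. Note that $t$, $\bar q$, $v^l$ and $\bar q+v^l$ are $2r$-sparse, that $\|v^l\|\le T$, and that
\[
\omega(G,u)=\one\{|u|\le T\}\cdot\one\{|G+u|\le B\}\cdot\frac{\one\{|G|\le T+B\}}{\varphi(G)}.
\]
So $g\omega$ is a product of four simple factors, and Lemma~\ref{lem:comp}(a) bounds its replacement error by $CM\sqrt\nu$. For $S(u)=u-\clip_{T-1}(u)$, use~\eqref{eq:inc} on the first term and Lemma~\ref{lem:comp}(a) on the second. The error is at most $2r\gamma T+CT\sqrt\nu\le CM\sqrt\nu$.

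Since $\bar q$ lies in the Gaussian block, $G$ is standard normal and independent of $\Pi\ta$. The latter determines $U$, $u$ and $\ip{\ta}{h}$. Moreover $\ip{\ta}{t}=\lambda(G+U)$. Integrating over $G$ gives
\[
\E_0\big[g(\lambda(G+U))\,\omega(G,u)\mid\Pi\ta\big]=\one\{|u|\le T\}K(\Delta).
\]
By isotropy, $\ip{v^l-v^*}{h}=-\E_0\Delta\ip{\ta}{h}$. Hence the first two terms on the right of~\eqref{eq:dual} sum to at most
\[
\E_0(f-\Delta)\ip{\ta}{h}+CM\sqrt\nu\le\|\Delta-f\|_{L^2}+CM\sqrt\nu.\qedhere
\]
\end{proof}

We next control the tail of $U$. On $\mathcal E_2$,
\[
|U|\le\bar U:=\frac{|\ip{a}{w}|+|\zeta_1|/T}{1-1/(2T^2)},
\]
where $\zeta_1$ is a standard normal variable independent of $a$. The quantities
\[
\tau^2=\E_0\big[\bar U^2\one\{\bar U>T-1\}\big],\qquad V=\E_0\exp\big(\tfrac12\min\{\bar U,T\}^2\big)
\]
depend on the masks but not on the pilot. After averaging over the masks, $a$ is a uniform sign vector. Hence $\Prob(\bar U>\eta)\le4e^{-\eta^2/(2\rho')}$ for all $\eta>0$, where
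\[
\rho'=\frac{\rho+T^{-2}}{(1-1/(2T^2))^2},\qquad\frac1{\rho'}\ge\frac1\rho-\frac C{T^2}.
\]
Integrating this tail bound gives
\begin{equation}\label{eq:tails}
\E\tau^2\le e^{CT}e^{-T^2/(2\rho)},\qquad
\E V\le1+4\int_0^T\eta\,e^{(1-1/\rho')\eta^2/2}\,d\eta\le e^{CT}e^{(1-1/\rho)_+T^2/2}.
\end{equation}

\begin{lemma}[Contraction and variance]\label{lem:contr}
On $\mathcal E_1\cap\mathcal E_2$, every iteration with $\beta=1$ satisfies
\[
\|\Delta-f\|_{L^2}\le(1-\theta)d_l+\tau,\qquad\E_0\xi^2\le CMd_l^2+e^{CT}V+CM^2\nu.
\]
\end{lemma}

\begin{proof}
Suppose first that $|U|\le T-1$. Then $-S(u)=S(U)-S(u)$, and $S$ is nondecreasing and $1$-Lipschitz. So $f=0$ when $\Delta=0$. Otherwise both terms of $f$ are nonnegative multiples of $\Delta$, and $f/\Delta\le3/4$ by~\eqref{eq:K}. If $|u|\le T$, then $|\Delta|\le2T$, and~\eqref{eq:K} gives $f/\Delta\ge\theta$. If $|u|>T$, then
\[
\frac f\Delta\ge\frac14\cdot\frac{|u|-T+1}{|u|+T-1}\ge\frac1{8T}\ge\theta.
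\]
In both cases $|\Delta-f|\le(1-\theta)|\Delta|$.

Suppose next that $|U|>T-1$. Then
\[
\Delta-f=\Big(\tfrac34\Delta-\tfrac14\one\{|u|\le T\}K(\Delta)\Big)+\tfrac14\big(U-\clip_{T-1}(u)\big),
\]
so $|\Delta-f|\le\frac34|\Delta|+\frac12|U|$. The first claim follows from the triangle inequality in $L^2$.

For the second claim, $|S(u)|\le|u|$ and~\eqref{eq:inc} show that the soft threshold contributes at most $2T^2$ to $\E_0\xi^2$. By Lemma~\ref{lem:comp}(a), the weight contributes at most $CM^2\nu+\E_0\omega(G,u)^2$. Integrating over $G$,
\[
\E_0\omega(G,u)^2\le2B\,\E_0\frac{\one\{|u|\le T\}}{\varphi(|u|+B)}.
\]
Where $|\Delta|>1$, the last integrand is at most $M\Delta^2$. Where $|\Delta|\le1$ and $|u|\le T$, we have $|u|\le\min\{\bar U,T\}+1$, so the integrand is at most $e^{CT}\exp(\frac12\min\{\bar U,T\}^2)$. Since $V\ge1$, the claim follows.
\end{proof}

\subsubsection{Case (a): one mask}

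\begin{proof}[Proof of Theorem~\ref{thm:one}]
The hypotheses and the choices of $T$ and $N$ give $k\le n$ and
\[
ke^{-CT}\le e^{T^2/2}\le k,\qquad M\le Cke^{-T},\qquad\nu\le CTk^{-3},\qquad\frac{r\log^2n}{m'}\le\frac{CT^5}k.
\]
In particular $M^2\nu\le C/k$, and~\eqref{eq:standing} holds for $k\ge C$. By Lemma~\ref{lem:pilot}, the complement of $\mathcal E_1\cap\mathcal E_2$ has probability at most $e^{CT}/k$.

Condition on masks and a pilot batch in $\mathcal E_1\cap\mathcal E_2$. Let $\bar d_l$ be the conditional root mean square of $d_l$. Lemmas~\ref{lem:comp}(b), \ref{lem:step} and~\ref{lem:contr}, with Minkowski's inequality, give
\[
\bar d_{l+1}\le\Big(1-\tfrac34\theta+C\sqrt{T^5M/k}\Big)\bar d_l+2\tau+e^{CT}\sqrt{V/k}.
\]
Since $M/k\le Ce^{-T}$, the coefficient of $\bar d_l$ is at most $1-\theta/2$ for $k\ge C$. Also $\bar d_0\le T$ and $(1-\theta/2)^N\le1/k$. Summing the recursion, we obtain
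\[
\bar d_N^{\,2}\le e^{CT}(\tau^2+V/k).
\]
Now use~\eqref{eq:err} and~\eqref{eq:tails}, and bound the error by $4$ outside $\mathcal E_1\cap\mathcal E_2$:
\[
\E\,\err(\hat t,t)\le e^{CT}\big(k^{-1/\rho}+k^{(1-1/\rho)_+-1}+k^{-1}\big)\le e^{C\sqrt{\log k}}\,k^{-\min\{1,1/\rho\}}.\qedhere
\]
\end{proof}

\subsubsection{Case (b): two masks}

Write $L=\log n$.

\begin{lemma}\label{lem:two}
Let $J=2$ and $n\ge C$. There is an event $\mathcal E_3$, depending on the masks and of probability at least $1-1/L$, with the following property. On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, every iteration with $\beta=0$ and $\tau^2+d_l^2\le L^{-7}$ satisfies $\|\Delta-f\|_{L^2}\le(1-\theta)d_l$.
\end{lemma}

\begin{proof}
The matrices $O_i=HD_i/\sqrt n$ are orthogonal. We have $O_1O_2^T=\frac1n\sum_j\sigma_jx_jx_j^T$, where the $x_j$ are the columns of $H$ and $\sigma$ is the diagonal of $D_1D_2$. Put $n_0=\lceil2nL^{-7}\rceil$. Since $\sum_jx_jx_j^T=nI$, the Rudelson--Vershynin inequality gives
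\[
\E\max_{|\Omega|\le n_0}\|(O_1O_2^T)_{\Omega,\Omega}\|\le CL^2\sqrt{n_0/n}\le CL^{-3/2}.
\]
Let $\mathcal E_3$ be the event that this maximum is at most $1/5$. By Markov's inequality, $\Prob(\mathcal E_3)\ge1-1/L$.

On $\mathcal E_3$, any $n_0$ of the $2n$ rows of $O_1$ and $O_2$ have a Gram matrix of norm at most $6/5$. Let $E$ be any event of the pair $(a,\zeta)$ with $\Prob_0(E)\le L^{-7}$, and let $w'\in\R^n$. Then $\E_0\ip{a}{w'}^2\one_E$ is at most the contribution of the $n_0$ rows on which $|\ip{a}{w'}|$ is largest. So
\[
\E_0\ip{a}{w'}^2\one_E\le\tfrac12\cdot\tfrac65\|w'\|^2=\tfrac35\|w'\|^2.
\]
For $z'\in\R^n$, the Cauchy--Schwarz inequality gives $\E_0\ip{\zeta}{z'}^2\one_E\le\sqrt{3L^{-7}}\|z'\|^2$. Taking $[w';z']=v^*-v^l$, we get
\[
\E_0\Delta^2\one_E\le\big(\tfrac35+\sqrt{3L^{-7}}\big)d_l^2\le\tfrac34d_l^2.
\]

Apply this to $E=\{|U|>T-1\}\cup\{|\Delta|>1\}$, whose probability is at most $\tau^2+d_l^2$. By~\eqref{eq:K}, $f$ equals $\Delta$ times a factor in $[0,1/2]$. Outside $E$ we have $|u|\le T$, and this factor is at least $1/(2b)$. Hence
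\[
\|\Delta-f\|_{L^2}^2\le d_l^2-\frac1{2b}\E_0\Delta^2\one_{E^c}\le\Big(1-\frac1{8b}\Big)d_l^2\le(1-\theta)^2d_l^2,
\]
where the last step uses $T\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $\kappa^2=s/m+(s\gamma)^{1/3}$. Since $\err\le4$, we may assume $\kappa\le L^{-C_1}$, for a constant $C_1\ge6$ chosen below. For $n\ge C$ we have
\[
e^{CT}\le L,\qquad M\le L^{15\rho+1},\qquad\nu\le L\kappa^2,\qquad r\log^2n/m'\le L^5\kappa^2,
\]
and~\eqref{eq:standing} holds. We discard the complement of $\mathcal E_1\cap\mathcal E_3$ and three further events, each of probability at most $L^{-2}$.
\begin{itemize}
\item By Lemma~\ref{lem:pilot}, we may assume that $\mathcal E_2$ holds.
\item By~\eqref{eq:tails}, $\E\tau^2\le L^{-14}$. So we may assume $\tau\le L^{-6}$.
\item In every iteration, $\E_0\xi^2\le M^2+2T^2$. By Lemma~\ref{lem:comp}(b), Markov's inequality and a union bound, we may assume $\Xi_l\le\Xi:=L^{C_2}\kappa$ for all $l<2N$. Here $C_2$ does not depend on $C_1$.
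\end{itemize}
The total discarded probability is at most $2/L$. Take $C_1=C_2+6$, so that $\Xi\le L^{-6}$.

In the first phase, Lemmas~\ref{lem:step} and~\ref{lem:contr} give $d_{l+1}\le(1-\frac34\theta)d_l+4L^{-6}$. Since $(1-\frac34\theta)^N\le1/n$, it follows that $d_N\le T/n+6L^{-6}/\theta\le L^{-4}$.

In the second phase, if $d_l\le L^{-4}$, then Lemma~\ref{lem:two} applies and
\[
d_{l+1}\le(1-\tfrac34\theta)d_l+2\Xi\le L^{-4}.
\]
By induction this holds throughout the phase. Hence $d_{2N}\le1/n+3\Xi/\theta\le L^C\kappa$, where we used $\kappa\ge n^{-1/12}$. Now apply~\eqref{eq:err}.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts, $w$ is supported on a fixed set $\Omega$. If $[\bar w;\bar z]=t/\|t\|$, then $w=\bar w/\|\bar z\|$ and $\|\bar z\|\ge(1+\rho)^{-1/2}$. So $w$ is a $C$-Lipschitz function of $t/\|t\|$. Given $\hat t$, let $\hat w$ minimize $\err(\hat t,[w';z])$ over all $w'$ supported on $\Omega$ with $\|w'\|^2\le\rho$. By the triangle inequality,
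\begin{equation}\label{eq:red}
\|\hat w-w\|^2\le C\err(\hat t,t)\qquad\text{whenever }\|w\|^2\le\rho.
\end{equation}
It therefore suffices to bound $\|\hat w-w\|^2$ from below.

\emph{Part (i).} Take $|\Omega|=s$ and $w_\Omega\in\{\pm\eta\}^s$, where $\eta^2=\min\{\rho,1/4\}/m$. Flipping one sign changes $\Prob(y=1\mid a)\in[1/4,3/4]$ by at most $\eta/2$. The Kullback--Leibler divergence between neighboring hypotheses is thus at most $4m\eta^2/3\le1/2$. Under this condition, Assouad's lemma~\cite[Theorem 2.12]{Tsy} says that, for some $w$, the expected number of incorrectly estimated signs is at least $s/4$. Hence $\E\|\hat w-w\|^2\ge s\eta^2/4$.

\emph{Part (ii).} Let $\Omega$ be a subgroup of $\mathbb F_2^{\log_2n}$ of size $s_0\in(s/2,s]$. The restriction to $\Omega$ of any row of $H$ is one of the $s_0$ characters $\chi$ of $\Omega$. Let $\chi_i$ be the character of the $i$-th sampled row, and let $\sigma$ be the diagonal of the mask. Put
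\[
U_\chi=\sum_{j\in\Omega}\chi(j)\sigma_jw_j,
\]
and define $\hat U_\chi$ in the same way from $\hat w$. Then
\[
y_i=\sign\big(U_{\chi_i}+\ip{a_i}{\Psi z}\big),\qquad\|\hat w-w\|^2=\frac1{s_0}\sum_\chi(\hat U_\chi-U_\chi)^2.
\]

Set $R=\sqrt{2\log(100m/s_0)}$ and $\rho_1=\rho/(1+R^{-2})$. Draw the entries $w_j$, $j\in\Omega$, independently from $\mathcal N(0,\rho_1/s_0)$. Then the $U_\chi$ are independent $\mathcal N(0,\rho_1)$ variables, independent of the mask and the sampled rows. The chi-square tail bound and the hypothesis $s\ge C\log^3(m/s)$ give
\begin{equation}\label{eq:prior}
\Prob(\|w\|^2>\rho)\le e^{-s_0/(8R^4)}\le e^{-R^2}.
\end{equation}

Call $\chi$ \emph{quiet} if no sample with $\chi_i=\chi$ has $\ip{a_i}{\Psi z}<-R$. Each $a_i$ is marginally a uniform sign vector. By Hoeffding's inequality, the expected number of samples with $\ip{a_i}{\Psi z}<-R$ is at most $me^{-R^2/2}=s_0/100$. So, with probability at least $0.98$, at least $s_0/2$ characters are quiet.

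Call $\chi$ \emph{hidden} if it is quiet and $U_\chi\in(R,R+1]$. Let $Y$ be the number of hidden characters. Given the mask and the rows, the quiet characters are hidden independently, each with probability
\[
p_0\ge ce^{-(R+1)^2/(2\rho_1)}\ge e^{-CR}(s/m)^{1/\rho}.
\]
In particular, $\E Y\ge0.49s_0p_0$.

Every sample from a hidden character has $y_i=1$. Condition on the mask, the rows, the set of hidden characters, the values $U_\chi$ of the other characters, and any randomness of the estimator. This fixes all observations, and hence fixes $\hat w$. The hidden $U_\chi$ remain independent, with densities at most $e^{CR}$ on $(R,R+1]$. For $\eta=e^{-C'R}$ with $C'$ large, each of them lies within $\eta$ of $\hat U_\chi$ with probability at most $1/16$. By Markov's inequality, with conditional probability at least $7/8$,
\begin{equation}\label{eq:hidden}
\|\hat w-w\|^2\ge\frac{\eta^2Y}{2s_0}.
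\end{equation}

It follows that $\E\min\{1,\|\hat w-w\|^2\}\ge\eta^2p_0/5$. Since $\rho>1$ and $m\ge Cs$, we have $e^{-R^2}\le\eta^2p_0/10$. By~\eqref{eq:prior}, restricting to the event $\|w\|^2\le\rho$ therefore loses at most half of this bound. With~\eqref{eq:red}, this proves the bound in expectation.

If $m\le s^2$, then $s_0p_0\ge\frac12e^{-CR}(m/s)^{1-1/\rho}$, which exceeds any given constant when $m\ge Cs$. By Chebyshev's inequality, $Y\ge s_0p_0/4$ with probability at least $0.97$. By~\eqref{eq:prior} and~\eqref{eq:hidden}, with probability at least $1/2$ we have both $\|w\|^2\le\rho$ and $\|\hat w-w\|^2\ge\eta^2p_0/8$. With~\eqref{eq:red}, this proves the bound in probability.
\end{proof}

\section{Conclusion}\label{sec:con}

For masked Hadamard measurements and an unknown odd monotone link, a superposition of two incoherent sparse signals can be recovered even though its spike component alone cannot. With one mask, the optimal exponent of the squared error is $\min\{1,\|z\|^2/\|w\|^2\}$. With two masks, the exponent $1$ is attained for every fixed energy ratio.

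The results are asymptotic, the constants are large, and we have not tested \textsc{SDT} numerically. The one-mask upper and lower bounds differ by logarithmic factors and a factor $e^{O(\sqrt{\log k})}$. The lower bound requires no incoherence, and we do not know how far the condition $s\gamma\sqrt{\log n}\le k^{-9}$ in the upper bound can be relaxed. Finally, the lower bound uses subgroups of the index set. It would be interesting to know whether the transition at equal energies persists for the Fourier transform of prime length.

\end{document}
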